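\documentclass{article}
\usepackage[letterpaper, textwidth=5.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the eigenvalues of the Gram matrix of asymmetrically-weighted Hermite functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A^N$ be the Gram matrix of the first $N+1$ asymmetrically-weighted (AW) Hermite functions in $L^2(\R)$. We prove one asymptotic formula for all its eigenvalues, with a relative error that tends to zero uniformly in the index as $N\to\infty$. The exponent in the formula is given parametrically by elliptic integrals. For the $j$th largest eigenvalue with $j\ge\delta N$, where $\delta>0$ is fixed, the relative error is $O(1/N)$. In particular, the smallest eigenvalue is $\frac{8\sqrt{3\pi}}{27}N^{1/2}3^{-N}(1+O(1/N))$, which corrects a recent formula of Dai by the factor $4/3$. The general formula covers any fixed pair of centered Gaussian weights of different widths. As an application, we quantify the loss incurred when an $L^2$ error bound for the Vlasov--Poisson (VP) system is converted into a bound on Hermite coefficients.
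\end{abstract}

\tableofcontents

\section{Introduction}

Spectral methods on the real line are often built on the Hermite polynomials $H_n$, see \cite{nist,szego}. For a scaling parameter $T>0$, the AW Hermite functions are
\[
\psi_n(v)=\bigl(2^nn!\sqrt{\pi T}\bigr)^{-\frac12}H_n\bigl(v/\sqrt T\bigr)e^{-v^2/T},\qquad n\ge0 .
\]
They are orthonormal for the weight $\omega(v)=e^{v^2/T}$. We measure them in a weaker norm. Fix $\kappa>1$ and set
\[
A^N=\Bigl(\int_\R\psi_n\psi_m\,\omega^{2-\kappa}\,dv\Bigr)_{0\le n,m\le N}.
\]
The standard $L^2$ inner product is the case $\kappa=2$. We write $\lambda_{N,0}\ge\dots\ge\lambda_{N,N}$ for the eigenvalues of $A^N$.

Our aim is to determine each of these eigenvalues up to a factor $1+o(1)$. To an index $0\le j\le N$ we attach the numbers
\begin{equation}\label{eq:indices}
l=\Bigl\lfloor\frac{N-j}2\Bigr\rfloor,\qquad d=j+2l\in\{N-1,N\},\qquad M=d+\frac32,\qquad t=\frac{j+\frac12}{M}.
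\end{equation}
Theorem~\ref{thm:main} states that, as $N\to\infty$ and uniformly in $j$,
\begin{equation}\label{eq:intro}
\lambda_{N,j}=\frac{e^{-M\Phi(t)}}{\chi_l}\,\bigl(1+o(1)\bigr),\qquad
\chi_n:=\frac{n!}{\sqrt{2\pi}}\Bigl(\frac e{n+\frac12}\Bigr)^{n+\frac12}.
\end{equation}
The rate function $\Phi$ depends only on $\kappa$. It increases from $0$ to $\log(2\kappa-1)$ and is parametrized by elliptic integrals. For $j\ge\delta N$ with $\delta>0$ fixed, the error is $O(1/N)$.

The question comes from plasma physics. The Galerkin discretization of the VP system by AW Hermite functions \cite{daidespres,daigalerkin} has $A^N$, with $\kappa=2$, as its mass matrix. The spectrum of $A^N$ therefore decides how well the $L^2$ norm controls the Hermite coefficients. This background is used only in Appendix~\ref{app:vp}.

The closest earlier work is that of Dai \cite{dai}. For $\kappa=2$, it gives the Cholesky factorization of $A^N$, the asymptotics of $\operatorname{tr}(A^N)^{-1}$, and the order $N^{1/2}3^{-N}$ of the smallest eigenvalue. Its method follows the study of moment matrices in \cite{szego36,widomwilf,chenlawrence}. Formula \eqref{eq:intro} extends that result to the whole spectrum. It also shows that the constant $2\sqrt{3\pi}/9$ in \cite[Lemma~5.1]{dai} must be replaced by $8\sqrt{3\pi}/27$, see Remark~\ref{rem:constant}. For pairs of $L^2$ norms on sections of line bundles over compact manifolds, the limiting distribution of the normalized logarithms of the eigenvalues is known \cite{berndtsson,chenmaclean,finski}. Results of that type do not resolve factors $e^{o(N)}$. Elliptic integrals also describe the eigenvalues of the sinc kernel \cite{bonamikaroui}, where a commuting differential operator is available. No such operator is used here.

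Our proof compares the two Gaussian quadratic forms with quadrature rules, chosen so that the leading remainders cancel. The min--max principle then locates the eigenvalue and identifies its index. Several ingredients are borrowed. The use of an equilibrium measure together with local models comes from the asymptotic theory of orthogonal polynomials \cite{dkmvz}, and a related equilibrium problem with a piecewise linear term is solved by elliptic functions in \cite{cmr}. The contour form of the Gaussian remainder is classical \cite{barrett,wangzhang}. The change of variable for two turning points is Olver's \cite{olver}, and we construct it by Moser's deformation argument \cite{moser}. The factor $\chi_n$ is familiar from phase-integral methods \cite{furry}.

Section~\ref{sec:hermite} splits the spectrum according to parity, and Section~\ref{sec:rate} constructs $\Phi$. The two quadrature estimates are proved in Section~\ref{sec:finite}. Section~\ref{sec:decay} contains the main theorem and its consequences, and Section~\ref{sec:conclusion} some closing remarks. Three technical lemmas are collected in Appendix~\ref{app:tech}, and Appendix~\ref{app:vp} returns to the VP system.

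\section{Hermite functions}\label{sec:hermite}

Unless we say otherwise, the constants $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\kappa$. We assume $N\ge1$.

Given $U=(u_0,\dots,u_N)^\top\in\R^{N+1}$, write $\sum u_n\psi_n(v)=T^{-1/4}f(x)e^{-x^2}$ with $x=v/\sqrt T$. Then $f$ is a polynomial of degree at most $N$, and
\begin{equation}\label{eq:rayleigh}
U^\top A^NU=\int_\R f^2e^{-\kappa x^2}dx,\qquad U^\top U=\int_\R f^2e^{-x^2}dx .
\end{equation}
Thus the eigenvalues lie in $(0,1)$ and do not depend on $T$. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ with the parity of $d$. Its dimension is $\lfloor d/2\rfloor+1$. The matrix $A^N$ is the direct sum of two blocks, which correspond to $\mathcal P_{N-1}$ and $\mathcal P_N$.

\begin{lemma}\label{lem:parity}
For $d\in\{N-1,N\}$, the eigenvalues of the block corresponding to $\mathcal P_d$ are the $\lambda_{N,j}$ with $j\equiv d\pmod 2$.
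\end{lemma}
\begin{proof}
Let $\xi>0$ and $\lambda=e^{-(\kappa-1)\xi}$. The weight $(e^{-\kappa x^2}-\lambda e^{-x^2})/(\xi-x^2)$ is positive and even. Its Gauss rule with $d+2$ nodes $x_i$ and weights $\alpha_i>0$ is exact up to degree $2d+3$. Hence, for $f\in\mathcal P_d$,
\[
\int_\R f^2\bigl(e^{-\kappa x^2}-\lambda e^{-x^2}\bigr)dx=2\sum_{x_i>0}\alpha_i(\xi-x_i^2)f(x_i)^2 .
\]
The values at the positive nodes are coordinates on $\mathcal P_d$. So the number of eigenvalues of the block above $\lambda$ is the number of nodes in $(0,\sqrt\xi)$. The nodes of the rules of orders $N+1$ and $N+2$ interlace, and the rule of odd order has a node at $0$. Therefore the count for the even block exceeds that for the odd block by $0$ or $1$, for every $\lambda$. This is the claim.
\end{proof}

\section{Rate function}\label{sec:rate}

\subsection{Parametrization}

Let $0\le k<1$ and $k'=\sqrt{1-k^2}$. We denote by $K,E$ the complete elliptic integrals of modulus $k$, and by $K',E'$ those of modulus $k'$. For their standard properties we refer to \cite[Chapters 19 and 22]{nist}. In the plane cut along $\pm[k',1]$, put
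\[
S(\zeta)=\frac2\pi\int_0^\zeta\frac{Kz^2-E}{\sqrt{(z^2-k'^2)(z^2-1)}}\,dz,
\]
where the root behaves like $z^2$ at infinity. For $k=0$ this is $S(\zeta)=\zeta$.

For $k>0$, the integrals of $1$ and $z^2$ against $((z^2-k'^2)(1-z^2))^{-1/2}dz$ over $(k',1)$ are $K$ and $E$. Hence $k'^2<E/K<1$, the function $S$ is single-valued and odd, and $S(1)=S(k')$. Legendre's relation gives $S(k')=\frac2\pi(EK'+KE'-KK')=1$. From the sign of the integrand we obtain the following facts.
\begin{itemize}
\item $S$ increases from $0$ to $1$ on $[0,k']$, and from $1$ to $\infty$ on $[1,\infty)$.
\item On the upper side of $(k',1)$, we have $\Re S=1$ and $\Im S>0$.
\item $S(\zeta)/\zeta$ is positive on the imaginary axis, including at $0$ and $\infty$.
\end{itemize}

\begin{defi}\label{def:rate}
Let $p>1$ be the solution of $S(p)=\kappa/(\kappa-1)$, and set
\begin{equation}\label{eq:param}
t(k)=\frac{2p}{\pi S'(p)}\int_0^\infty\frac{S'(\ii\eta)}{p^2+\eta^2}\,d\eta,\qquad
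\tau(k)=\frac{2p}{S'(p)}\int_0^{k'}\frac{S'(\zeta)}{p^2-\zeta^2}\,d\zeta .
\end{equation}
The rate function is given by $\Phi(t(k))=\tau(k)$.
\end{defi}

Proposition~\ref{prop:rate} will show that this defines $\Phi$ on $(0,1]$. Note that $t(0)=1$ and $\tau(0)=\log(2\kappa-1)$.

\subsection{Equilibrium measure}

Put
\[
a=\frac{2}{(\kappa-1)pS'(p)},\qquad b=\frac{ap^2}{p^2-k'^2},\qquad c=\frac{ap^2}{p^2-1},\qquad \Sigma=[0,a]\cup[b,c],
\]
and, for $y\in\mathbb C\setminus\Sigma$,
\[
G(y)=\kappa-(\kappa-1)S(\zeta),\qquad \zeta=p\sqrt{1-a/y}.
\]
The map $y\mapsto\zeta$ sends the upper half-plane onto the first quadrant, and the points $0,a,b,c,\infty$ to $\infty,0,k',1,p$. Values on the real axis are always taken from above.

\begin{lemma}\label{lem:measure}
The function $G$ has the following properties.
\begin{enumerate}
\item[i)] $G(y)=\int(y-u)^{-1}d\mu(u)$, where $\mu$ is a probability measure on $\Sigma$ with positive density in the interior of $\Sigma$.
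\item[ii)] $\Re G$ is continuous, positive and nonincreasing on $(0,\infty)$. It equals $\kappa$ exactly on $(0,a]$, and $1$ exactly on $[b,c]$.
\item[iii)] We have
\[
\kappa-G=\sqrt{1-a/y}\;h_1(y),\qquad 1-G=\sqrt{(y-b)(y-c)}\;h_0(y).
\]
Here $h_1$ is analytic off $[b,c]$ and positive on $[0,a]$, while $h_0$ is analytic off $[0,a]$ and positive on $[b,c]$. The quantities $a,b,c,h_0,h_1$ depend analytically on $k'\in(0,1]$.
\item[iv)] $t(k)=\mu([0,a])$ and $\tau(k)=\int_a^by\,|G'|\,dy=\kappa a-b+\int_a^bG\,dy$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choice of $p$ and $a$ gives $G=1/y+O(y^{-2})$ at infinity. Moreover $G=O(|y|^{-1/2})$ at $0$, and $\Im G<0$ in the interior of $\Sigma$. Cauchy's formula gives i), with $d\mu=-\pi^{-1}\Im G\,dy$. Item ii) restates the properties of $S$.

The function $h_1=(\kappa-1)pS(\zeta)/\zeta$ is analytic in $\zeta^2$ off $[k'^2,1]$, including at infinity, and it is positive for $y\in[0,a]$. The function $h_0$ has the same positive boundary values on both sides of $(b,c)$. It has finite nonzero limits at $b$ and $c$, because $k'^2<E/K<1$. For $k=0$ we have $h_0(b)=-G'(b)>0$. Off the cuts, $S$ can be computed along a path that avoids them, so it is analytic in $k'$, also across $k'=1$. The implicit function theorem transfers this to $p$, and Cauchy's formula transfers it to $h_0,h_1$. Finally, iv) follows by integration by parts and the substitution $y=ap^2/(p^2-\zeta^2)$.
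\end{proof}

\subsection{Behavior of the rate function}

\begin{proposition}\label{prop:rate}
The map $k\mapsto t(k)$ is a decreasing bijection from $[0,1)$ onto $(0,1]$. The function $\Phi$ is continuous, and $\Phi'(t(k))=\pi K'/K$ for $0<k<1$. As $t\to0$,
\begin{equation}\label{eq:top}
\Phi'(t)\sim\frac{(\kappa-1)\pi^2}{4}\,t,\qquad \Phi(t)\sim\frac{(\kappa-1)\pi^2}{8}\,t^2 .
\end{equation}
As $\sigma\to0^+$,
\begin{equation}\label{eq:bottom}
\Phi(1-\sigma)=\log(2\kappa-1)-\frac\sigma2\log\frac{2eD_\kappa}{\sigma}+O(\sigma^2),\qquad
D_\kappa:=\frac{16\kappa(\kappa-1)^3}{(2\kappa-1)^2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $0<k<1$ and $\Delta=y(y-a)(y-b)(y-c)$. A dot denotes the derivative in $k$ at fixed $y$. By Lemma~\ref{lem:measure}~iii), the function $\dot G\sqrt\Delta$ is entire. Since $\dot G=O(y^{-2})$, it is a real constant $\beta$. Its values at $a,b,c$ are nonzero multiples of $\dot a,\dot b,\dot c$. These derivatives cannot all vanish, because $k'^2=c(b-a)/(b(c-a))$. So $\beta\ne0$. By Lemma~\ref{lem:measure}~iv),
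\[
\dot t=-\frac\beta\pi\int_0^a\frac{dy}{\sqrt{|\Delta|}}\ne0,\qquad \dot\tau=-\beta\int_a^b\frac{dy}{\sqrt{|\Delta|}} .
\]
In the variable $\zeta$, the two integrals become a common multiple of $K$ and $K'$, respectively. Thus $t$ is strictly monotone and $\dot\tau/\dot t=\pi K'/K$. Continuity of $t$ and $\tau$ at $k=0$ follows from the same lemma.

Let $k\to1$. Then $K\sim\log(1/k')$, $E\to1$ and $K'\to\pi/2$. Uniformly for $\zeta>1$, we have $S'(\zeta)\sim\frac{2K}\pi\zeta(\zeta^2-1)^{-1/2}$. Hence
\[
\sqrt{p^2-1}\sim\frac{\pi}{2(\kappa-1)K},\qquad S'(p)\sim\frac{4(\kappa-1)K^2}{\pi^2}.
\]
The first integral in \eqref{eq:param} equals
\[
\frac2\pi\int_0^\infty\frac{(K\eta^2+E)\,d\eta}{(p^2+\eta^2)\sqrt{(\eta^2+k'^2)(\eta^2+1)}}\sim\frac2\pi\Bigl(K+\log\frac1{k'}\Bigr)\sim\frac{4K}\pi .
\]
It follows that
\begin{equation}\label{eq:scales}
t\sim\frac2{(\kappa-1)K},\qquad a\asymp t^2,\qquad b-a\sim ak'^2,\qquad c\to2 .
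\end{equation}
In particular $t\to0$ and $\tau\le(\kappa-1)b\to0$. This proves the bijectivity and \eqref{eq:top}.

Now let $k\to0$, and let $q=e^{-\pi K'/K}$ be the nome. The modulus $k'=1-8q+\cdots$ is analytic in $q$, and replacing $q$ by $-q$ turns $k'$ into $1/k'$. Under this change $K$ becomes $k'K$ and $E$ becomes $E/k'$. Consequently $S(\zeta)$ becomes $S(k'\zeta)$, $p$ becomes $p/k'$, and the expression \eqref{eq:param} for $t$ is unchanged. So $t$ is an even analytic function of $q$.

At $k=0$ we have $p=\kappa/(\kappa-1)$, $h_0(b)=(\kappa-1)\zeta'(b)$ and $\zeta'(b)=(\kappa-1)(p^2-1)^2/(4p)$. Since $c-b\sim(1-k')/\zeta'(b)$,
\[
1-t=\mu([b,c])\sim\frac{h_0(b)}8(c-b)^2\sim\frac{p\,(1-k')^2}{2(p^2-1)^2}\sim2D_\kappa q^2 .
\]
By evenness, $\sigma=1-t=2D_\kappa q^2(1+O(q^2))$. Therefore
\[
\Phi'(1-\sigma)=-\log q=\tfrac12\log(2D_\kappa/\sigma)+O(\sigma),
\]
and integration gives \eqref{eq:bottom}.
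\end{proof}

\section{Finite Gram matrix}\label{sec:finite}

\subsection{Rescaled quadratic forms}

Fix $N$ and $j$, and let $l,d,M,t$ be as in \eqref{eq:indices}. Choose $k\in(0,1)$ with $t(k)=t$, so that $\tau=\Phi(t)$ and
\begin{equation}\label{eq:masses}
M\mu([0,a])=j+\tfrac12,\qquad M\mu([b,c])=2l+1 .
\end{equation}
Put $w_0(y)=e^{-My}$ and $w_1(y)=e^{M(\tau-\kappa y)}$. For $f\in\mathcal P_d$, the function $P(y)=f(\sqrt y)^2$ is a polynomial of degree at most $d$. Define
\[
B_i(f)=\int_\R f(x)^2w_i(x^2)\,dx=\int_0^\infty Pw_i\,\frac{dy}{\sqrt y},\qquad \|f\|^2=B_0(f)+B_1(f).
\]
By \eqref{eq:rayleigh}, a dilation and Lemma~\ref{lem:parity}, the number $e^{M\tau}\lambda_{N,j}$ is an eigenvalue of $B_1$ relative to $B_0$ on $\mathcal P_d$. In decreasing order, it is preceded by $\lfloor j/2\rfloor$ eigenvalues and followed by $l$.

We call a pair $(Q_+,Q_-)$ of nonnegative quadratic forms on $\mathcal P_d$ \emph{admissible} if $\operatorname{rank}Q_+\le\lfloor j/2\rfloor$ and $\operatorname{rank}Q_-\le l$.

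\begin{lemma}\label{lem:minmax}
Let $(Q_+,Q_-)$ be admissible, $\beta>0$, $0<\epsilon\le\frac12$, and let $0\le n\le\min(l,j/2)$ be an integer. Suppose that
\[
|B_1-\beta B_0-Q_++Q_-|\le\epsilon\,(B_1+\beta B_0)
\]
on a subspace of $\mathcal P_d$ of codimension at most $n$. Then
\[
\lambda_{N,j-2n}\ge\beta e^{-M\tau-3\epsilon},\qquad \lambda_{N,j+2n}\le\beta e^{-M\tau+3\epsilon}.
\]
\end{lemma}
\begin{proof}
The subspace meets $\ker Q_-$ in dimension at least $\lfloor j/2\rfloor+1-n$, and there $(1+\epsilon)B_1\ge(1-\epsilon)\beta B_0$. It meets $\ker Q_+$ in dimension at least $l+1-n$, and there $(1-\epsilon)B_1\le(1+\epsilon)\beta B_0$. Now apply the min--max principle.
\end{proof}

Let $g(y)=\int\log(y-u)\,d\mu(u)+\text{const}$, normalized by $g(c)=c$. With principal branches, set
\[
\Theta_i=\frac{e^{-Mg}}{w_i},\qquad F(y)=\frac{P(y)\,e^{-Mg(y)}}{\sqrt y}.
\]
By Lemma~\ref{lem:measure}~ii) and iv), the functions $\log|\Theta_i|$ are convex, nonnegative and $\kappa M$-Lipschitz on $[0,\infty)$. They vanish exactly on $[0,a]$ for $i=1$, and on $[b,c]$ for $i=0$. On the real axis, both $\Theta_i$ have argument $-\theta$, where
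\[
\theta(y)=\pi M\mu([y,\infty)).
\]

\begin{lemma}\label{lem:F}
The function $F$ is analytic off $\Sigma$, real on $\R\setminus\Sigma$, and $O(y^{-2})$ at infinity. Moreover,
\begin{equation}\label{eq:Fbound}
|F(y)|\le\frac{\|f\|^2}{\dist(y,\Sigma)},\qquad \int_0^\infty|F|\,dy\le C\|f\|^2\log M .
\end{equation}
\end{lemma}
\begin{proof}
On $(a,b)$ we have $\theta=(2l+1)\pi$. On the negative axis, the argument of $e^{-Mg}/\sqrt y$ is $-(d+2)\pi$. So $F$ continues across both intervals by reflection. At infinity $F=O(y^{d-M-1/2})=O(y^{-2})$.

Since $\int_\Sigma|F|\le\|f\|^2$, Cauchy's formula gives the first bound. Applied to $yF$, it gives $|yF|\le C\|f\|^2/\dist(y,\Sigma)$. These two bounds control the integral at distance at least $1/M$ from $\Sigma$. On the rest of $(0,\infty)$ we have $\min_i|\Theta_i|\le e^\kappa$, so that part contributes at most $e^\kappa\|f\|^2$.
\end{proof}

\subsection{Quadrature on separated intervals}

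\begin{proposition}\label{prop:sharp}
Fix $\delta\in(0,1)$. Uniformly for $t\ge\delta$, as $N\to\infty$,
\[
\lambda_{N,j}=\frac{\chi_j}{\chi_l}\,e^{-M\Phi(t)}\bigl(1+O_\delta(1/M)\bigr).
\]
\end{proposition}
\begin{proof}
Constants may depend on $\delta$. The modulus $k$ stays in a compact subset of $[0,1)$. By Lemma~\ref{lem:measure}~iii), the numbers $a$ and $b-a$ are bounded below. Also, $|h_i|$ is bounded above and $\Re h_i$ is bounded below by a positive constant, in a neighborhood of fixed width of the corresponding interval. So Lemma~\ref{lem:local} applies with uniform constants in the two cases below. We take each neighborhood thin enough to stay away from the other interval.

First take $I=[b,c]$, $h=h_0$ and $H=Pw_0/\sqrt y$. Then $\phi=y-g$ and $He^{M\phi}=F$, and $n=l$ by \eqref{eq:masses}. With \eqref{eq:Fbound}, we obtain
\begin{equation}\label{eq:outer}
\int_{J_0}Pw_0\frac{dy}{\sqrt y}=Q_-(f)+\chi_l\mathcal L(f)+O\Bigl(\frac{\|f\|^2}M\Bigr),\qquad \mathcal L(f):=-\ii\oint_{\Gamma_0}F\,dy .
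\end{equation}
Here $Q_-$ is a positive combination of $l$ squared values of $f$.

Next work in the variable $x$, with $I=[-\sqrt a,\sqrt a]$, $h(x)=2h_1(x^2)$ and $H=f(x)^2w_1(x^2)$. Then $\phi(x)=\int_a^{x^2}(\kappa-G)\,dy$, and $n=j$ by \eqref{eq:masses}. On $(\sqrt a,\sqrt b)$ we have
\[
He^{M\phi}=f(x)^2\bigl|e^{-Mg(x^2)}\bigr|=-xF(x^2).
\]
The two outer expressions agree all around $I$ by analytic continuation. As $x$ runs through the contour $\Gamma_1$, the point $x^2$ winds twice around $[0,a]$ and stays at distance at least $1/C$ from $\Sigma$. Since $F=O(y^{-2})$, its integrals around the two components of $\Sigma$ are opposite. Hence $-\ii\oint_{\Gamma_1}He^{M\phi}dx=\mathcal L(f)$, and
\begin{equation}\label{eq:inner}
\int_{J_1}f(x)^2w_1(x^2)\,dx=Q_+(f)+\chi_j\mathcal L(f)+O\Bigl(\frac{\|f\|^2}M\Bigr).
\end{equation}
The $j$ nodes are symmetric about $0$, and $f$ has the parity of $j$. So $Q_+$ has rank at most $\lfloor j/2\rfloor$.

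At the ends of $J_i$ we have $\log|\Theta_i|\ge M/C$, where $y=x^2$ if $i=1$. By convexity this bound persists outside $J_i$. By \eqref{eq:Fbound}, the left sides of \eqref{eq:outer} and \eqref{eq:inner} thus differ from $B_0$ and $B_1$ by at most $Ce^{-M/C}\|f\|^2\log M$.

Put $\beta=\chi_j/\chi_l$, so that $\beta\asymp1$. Eliminating $\mathcal L$ gives
\[
B_1-\beta B_0=Q_+-\beta Q_-+O(\|f\|^2/M).
\]
Lemma~\ref{lem:minmax} with $n=0$ completes the proof.
\end{proof}

\subsection{Quadrature on nearly touching intervals}

As $t\to0$, the gap $b-a$ is exponentially small in $1/t$, and the preceding argument loses its uniformity. In this range neighboring eigenvalues are close to each other, so a bound on the trace of the error will be enough.

\begin{proposition}\label{prop:trace}
There are $t_0\in(0,\frac14)$ and $j_0$ with the following property. If $t\le t_0$ and $j\ge j_0$, there exist an admissible pair $(Q_+,Q_-)$ and a nonnegative quadratic form $\mathcal E$ on $\mathcal P_d$ such that
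\[
|B_1-B_0-Q_++Q_-|\le\mathcal E,\qquad \operatorname{tr}\mathcal E\le C\log(1/t).
\]
The trace is taken with respect to $\|\cdot\|^2$.
\end{proposition}
\begin{proof}
\emph{Step 1: the quadrature.} Let $\varrho=w_0/w_1$. Lemma~\ref{lem:measure}~iv) gives $a<\tau/(\kappa-1)<b$, so
\begin{equation}\label{eq:rho}
|\varrho|\le e^{-(\kappa-1)M(a-\Re y)},\qquad |\varrho|^{-1}\le e^{-(\kappa-1)M(\Re y-b)} .
\end{equation}
In the upper half-plane, consider
\[
R_1=\frac{2(1-\varrho)F}{1-\ii\Theta_1}\quad(\Re y\le a),\qquad
R_0=\frac{2(1-\varrho^{-1})F}{1+\ii\Theta_0}\quad(b\le\Re y\le c).
\]
The function $\Re g$ increases strictly with $\Im y$, and $|\Theta_1|<1$ on the negative axis. So $|\Theta_i|<1$ in the region of $R_i$, and $\Theta_i\to0$ at infinity there. Thus $R_i$ is analytic and $O(y^{-2})$.

On the negative axis $\ii\Theta_1$ is real, hence so is $R_1$. At the origin $\ii\Theta_1=(-1)^{d+1}$. If $d$ is odd, the denominator vanishes there exactly like $\sqrt y$, but $P(0)=0$. So $R_1=O(|y|^{-1/2})$ at $0$ for both parities.

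In the interior of $\Sigma$, the function $R_1$ can have poles only where $\theta\equiv\pi/2$, and $R_0$ only where $\theta\equiv3\pi/2$, modulo $2\pi$. The poles are simple. By \eqref{eq:masses}, there are $\lfloor j/2\rfloor$ such points in $(0,a)$ and $l$ in $(b,c)$. Let $Q_+$ and $Q_-$ be the sums of
\[
\frac{2\pi P\,|w_1-w_0|}{|\theta'|\sqrt y}
\]
over these two sets. The pair $(Q_+,Q_-)$ is admissible.

Away from these points, $\Im R_i=P(w_1-w_0)/\sqrt y$ on the corresponding interval of $\Sigma$, because $\Re\frac{2z}{1-z}=-1$ for $|z|=1$. The residues of $2\Theta_1/(1-\ii\Theta_1)$ and $2\Theta_0/(1+\ii\Theta_0)$ are $2/|\theta'|$ and $-2/|\theta'|$. Also $\int_\Sigma\Im F=0$ by Lemma~\ref{lem:F}. Passing above the poles, we obtain
\begin{equation}\label{eq:identity}
\int_\Sigma P(w_1-w_0)\frac{dy}{\sqrt y}-Q_++Q_-
=\Im\int_{-\infty}^a(R_1-2F)\,dy+\Im\int_b^c(R_0-2F)\,dy .
\end{equation}

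\emph{Step 2: the error form.} Write
\begin{align*}
R_1-2F&=-2\varrho F+2(1-\varrho)F\,\frac{\ii\Theta_1}{1-\ii\Theta_1},\\
R_0-2F&=-2\varrho^{-1}F-2(1-\varrho^{-1})F\,\frac{\ii\Theta_0}{1+\ii\Theta_0}.
\end{align*}
Move the integral of $\varrho F$ to the ray $a+re^{3\pi\ii/4}$, $r>0$. Extend the integral of $\varrho^{-1}F$ to $(b,\infty)$, which does not change its imaginary part, and move it to the ray $b+re^{\pi\ii/4}$. Move the two other integrals to the vertical half-lines above $a,b,c$.

For $y_0\in\{a,b,c\}$, let $\Theta$ stand for $\Theta_1$ if $y_0=a$, and for $\Theta_0$ otherwise. Then
\begin{equation}\label{eq:Theta}
\Theta(y_0)=\pm1,\qquad \Theta'/\Theta=-M\bigl(G-G(y_0)\bigr).
\end{equation}
By \eqref{eq:rho} and \eqref{eq:identity}, the required inequality holds with $\mathcal E(f)=\int|F|\,d\nu$, where $\nu$ is the sum of the following measures:
\begin{enumerate}
\item[i)] $\max_i|\Theta_i|^{-1}dy$ on $(a,b)\cup(c,\infty)$;
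\item[ii)] $4|\Theta|\,\max_\pm|1\pm\ii\Theta|^{-1}dr$ on the three half-lines $y_0+\ii r$;
\item[iii)] $2e^{-(\kappa-1)Mr/\sqrt2}dr$ on the two oblique rays.
\end{enumerate}
In case i), we let $y_0$ be the endpoint nearest to $y$ and put $r=|y-y_0|$.

\emph{Step 3: a pointwise bound.} Take $m$ and $r_1$ from Lemma~\ref{lem:edges}, and define $r_0$ by $Mr_0m(r_0)=1$. The endpoints $a$ and $b$ share the same $r_0$. At these endpoints, \eqref{eq:scales} gives $r_1\asymp t^2$ and $m(r_1)\asymp1/t$. So $Mr_1m(r_1)\ge j/C$ at all three endpoints. Since $m(2r)\le2m(r)$, a large $j_0$ ensures
\begin{equation}\label{eq:r0}
2r_0\le r_1,\qquad \frac1{Mr_0}=m(r_0)\le\frac Ct .
\end{equation}
We claim that, on the support of $\nu$,
\begin{equation}\label{eq:pointwise}
|F|\le\frac{C\|f\|^2}{r_0+r}.
\end{equation}
For $r\ge r_0$ this follows from \eqref{eq:Fbound}. In the disc $|y-y_0|\le2r_0$, we have $|\Theta|\asymp1$ by \eqref{eq:Theta}, Lemma~\ref{lem:edges} and reflection. The function $H=F/\Theta=Pw_i/\sqrt y$ is analytic in this disc, and $|H|\le C\|f\|^2/|\Im y|$. Apply the area mean value inequality to the subharmonic function $|H|^{1/2}$, on discs of radius $r_0$. It gives $|H|\le C\|f\|^2/r_0$ for $r\le r_0$, which proves \eqref{eq:pointwise}.

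\emph{Step 4: the trace.} For fixed $y$, the quantity $|F(y)|$ is a multiple of $|f(\sqrt y)|^2$. It is therefore a nonnegative quadratic form in $f$ of rank at most two. By \eqref{eq:pointwise},
\[
\operatorname{tr}\mathcal E\le C\int\frac{d\nu}{r_0+r}.
\]

In case i) the density is at most $1$. For $r\ge r_0$ it is at most $e^{-r/(Cr_0)}$, by \eqref{eq:Theta}, Lemma~\ref{lem:edges} at distance $r_0/2$, and the monotonicity of $G$. The contribution is $O(1)$.

In case ii), put
\[
\Lambda(r)=-\log|\Theta(y_0+\ii r)|=\frac M2\int\log\Bigl(1+\frac{r^2}{(y_0-u)^2}\Bigr)d\mu(u).
\]
This is an increasing convex function of $\log r$. For $r\le r_1$, Lemma~\ref{lem:edges} and \eqref{eq:Theta} give
\[
\Lambda(r)\asymp r\Lambda'(r)\asymp Mr\,m(r),\qquad \Bigl|\log\frac{\Theta(y_0+\ii r)}{\Theta(y_0)}\Bigr|\le C\Lambda(r).
\]
If $\Lambda(r)$ is below a small constant, then $r\le r_0$ and $\Theta$ is within $\frac12$ of $\pm1$. Otherwise $|\Theta|\le1-1/C$. In both cases $|1\pm\ii\Theta|\ge1/C$. By convexity, $|\Theta|\le(r_0/r)^{1/C}$ for $r\ge r_0$. The contribution is again $O(1)$.

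In case iii) the contribution is at most $C\log(2+1/(Mr_0))$. This is $O(\log(1/t))$ by \eqref{eq:r0}.
\end{proof}

\section{Decay of the eigenvalues}\label{sec:decay}

\subsection{Whole spectrum}

\begin{theorem}[Asymptotics of all eigenvalues]\label{thm:main}
Fix $\kappa>1$. For $N\ge1$ and $0\le j\le N$, let $l,M,t$ be given by \eqref{eq:indices}, and define $\varepsilon_{N,j}$ by
\[
\lambda_{N,j}=\frac{\sqrt{2\pi}}{l!}\Bigl(\frac{l+\frac12}{e}\Bigr)^{l+\frac12}\exp\bigl(-M\Phi(t)+\varepsilon_{N,j}\bigr).
\]
Then $\max_{0\le j\le N}|\varepsilon_{N,j}|\to0$ as $N\to\infty$. More precisely, for every $\delta\in(0,1)$,
\begin{align}
|\varepsilon_{N,j}|&\le C_\delta/N &&(\delta N\le j\le N),\label{eq:err1}\\
|\varepsilon_{N,j}|&\le C\bigl((j/N)^{1/3}+N^{-1/5}\bigr) &&(0\le j\le N).\label{eq:err2}
\end{align}
\end{theorem}
\begin{proof}
We may assume that $N$ is large. By Stirling's formula, $\log\chi_n=O(1/(n+1))$. So \eqref{eq:err1} follows from Proposition~\ref{prop:sharp}. It remains to prove \eqref{eq:err2} for $j\le t_0N/4$. In this range $\log\chi_l=O(1/N)$.

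Suppose first that $j\ge N^{2/5}$. Put $\epsilon=t^{1/2}$ and $n=\lceil C_1\epsilon^{-1}\log(1/t)\rceil$, with a large constant $C_1$. Then $n=O(N^{3/10}\log N)=o(j)$. The indices $j\pm2n$ have the same $d$ and $M$ as $j$, and their parameters are $t_\pm=t\pm2n/M\sim t$. Proposition~\ref{prop:trace} applies to both. Each of the two forms $\mathcal E$ has trace at most $n\epsilon$, and so has at most $n$ eigenvalues above $\epsilon$. Lemma~\ref{lem:minmax}, used at the indices $j\pm2n$ with $\beta=1$, gives
\[
e^{-M\Phi(t_+)-3\epsilon}\le\lambda_{N,j}\le e^{-M\Phi(t_-)+3\epsilon}.
\]
By \eqref{eq:top}, $M|\Phi(t_\pm)-\Phi(t)|\le Cnt$. Hence
\[
|\varepsilon_{N,j}|\le Ct^{1/2}\log(1/t)\le C(j/N)^{1/3}.
\]

If $j<N^{2/5}$, compare with $j^*=\lceil N^{2/5}\rceil$. The case just treated and \eqref{eq:top} give
\[
0<-\log\lambda_{N,j}\le-\log\lambda_{N,j^*}\le CN^{-1/5},\qquad 0<M\Phi(t)\le CN^{-1/5}.
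\]
This proves \eqref{eq:err2}. Together, the two bounds give $\limsup_N\max_j|\varepsilon_{N,j}|\le C\delta^{1/3}$ for every $\delta$, and the uniform convergence follows.
\end{proof}

\subsection{Smallest eigenvalues}

\begin{corollary}\label{cor:small}
Uniformly for $N/2\le j\le N$, with $l,d$ as in \eqref{eq:indices} and $D_\kappa$ as in \eqref{eq:bottom},
\[
\lambda_{N,j}=\frac{\sqrt{2\pi}}{l!}\,\frac{(D_\kappa N)^{l+\frac12}}{(2\kappa-1)^{d+\frac32}}\,\exp\Bigl(O\Bigl(\frac{(l+1)^2}N\Bigr)\Bigr).
\]
For the standard inner product, $D_2=32/9$ and
\[
\lambda_{N,N}=\frac{8\sqrt{3\pi}}{27}\,N^{\frac12}3^{-N}\bigl(1+O(N^{-1})\bigr),\qquad
\frac{\lambda_{N,N-1}}{\lambda_{N,N}}=3+O(N^{-1}).
\]
\end{corollary}
\begin{proof}
Insert \eqref{eq:bottom}, with $\sigma=(2l+1)/M$, into Theorem~\ref{thm:main}. Then use \eqref{eq:err1} and $M=N+O(1)$. The indices $j=N$ and $j=N-1$ both have $l=0$ and $d=j$.
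\end{proof}

\begin{Remark}\label{rem:constant}
For $\kappa=2$, Corollary~\ref{cor:small} gives
\[
\lambda_{N,N}^{-1}+\lambda_{N,N-1}^{-1}\sim\frac32\sqrt{\frac3\pi}\,N^{-\frac12}3^N .
\]
This agrees with the asymptotics of $\operatorname{tr}(A^N)^{-1}$ in \cite[Lemma~A.1]{dai}. In \cite[Lemma~5.1]{dai}, the whole trace is attributed to the smallest eigenvalue. However, the entries of $(A^N)^{-1}$ with indices of opposite parity vanish, and the block corresponding to $\mathcal P_{N-1}$ carries a quarter of the trace in the limit. This accounts for the factor $4/3$ between the two constants.
\end{Remark}

\subsection{Numerical rank}

\begin{corollary}\label{cor:rank}
Let $1\le L_N=o(N)$. As $N\to\infty$,
\[
\#\{j:\lambda_{N,j}>e^{-L_N}\}\sim\frac1\pi\sqrt{\frac{8NL_N}{\kappa-1}} .
\]
\end{corollary}
\begin{proof}
For $j=o(N)$, Theorem~\ref{thm:main} and \eqref{eq:top} give
\begin{equation}\label{eq:gauss}
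-\log\lambda_{N,j}=\frac{(\kappa-1)\pi^2j^2}{8N}\bigl(1+o(1)\bigr)+o(1).
\end{equation}
Apply this at the integers nearest to $1\pm\epsilon$ times the claimed count, and let $\epsilon\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $\kappa>1$, we have found every eigenvalue of the Gram matrix of the AW Hermite functions up to a factor that tends to one uniformly. The formula passes from Gaussian decay in $j/\sqrt N$ at the top of the spectrum to the scale $(2\kappa-1)^{-N}$ at the bottom. The rate $O(1/N)$ is proved for $j\ge\delta N$. We have not tracked how $C_\delta$ depends on $\delta$, so the uniform convergence comes without a rate, and we do not claim that the exponents in \eqref{eq:err2} are optimal.

\appendix

\section{Technical lemmas}\label{app:tech}

\subsection{Gauss--Hermite remainder}

Let $x_i$ and $\alpha_i>0$ be the nodes and weights of the $n$-point Gauss rule for $e^{-x^2}$. For $n=0$ the rule is empty. Applying the rule to $(H_n(\xi)-H_n(x))/(\xi-x)$ gives, for $\xi\notin\R$,
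\begin{equation}\label{eq:kernel}
\mathcal K_n(\xi):=\int_\R\frac{e^{-x^2}dx}{\xi-x}-\sum_{i=1}^n\frac{\alpha_i}{\xi-x_i}
=\frac1{H_n(\xi)}\int_\R\frac{H_n(x)e^{-x^2}}{\xi-x}\,dx .
\end{equation}
In this appendix we put $\nu=2n+1$, $I_n=[-\sqrt\nu,\sqrt\nu]$ and $\Psi_n(\xi)=2\int_{\sqrt\nu}^\xi\sqrt{z^2-\nu}\,dz$. The function $e^{\Psi_n}$ is single-valued off $I_n$.

\begin{lemma}\label{lem:kernel}
Fix $C_1\ge1$. As $M\to\infty$,
\[
\mathcal K_n(\xi)=2\pi\chi_n\,e^{\Psi_n(\xi)-\xi^2}\bigl(1+O_{C_1}(1/M)\bigr),
\]
uniformly for $\nu\le C_1M$ and nonreal $\xi$ with $\sqrt M/C_1\le\dist(\xi,I_n)\le C_1\sqrt M$.
\end{lemma}
\begin{proof}
By symmetry, assume $\Im\xi>0$. We work on the vertical half-line above the given point. Let $u$ be the multiple of $H_ne^{-x^2/2}$ with unit norm in $L^2(\R)$, and let $\tilde u=u\,\mathcal K_ne^{\xi^2}$. The function $H_ne^{-x^2}$ and its Cauchy transform both solve $w''+2xw'+(\nu+1)w=0$. So $u$ and $\tilde u$ both solve $w''=(\xi^2-\nu)w$. By orthogonality,
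\[
Y:=u\tilde u=\int_\R\frac{u(x)^2}{\xi-x}\,dx,\qquad \mathcal K_n\sim\sqrt\pi\,n!\,2^{-n}\xi^{-\nu}\quad(\Im\xi\to\infty).
\]
The behavior at infinity gives $u\tilde u'-u'\tilde u=2$. It follows that
\begin{equation}\label{eq:product}
2YY''-Y'^2=4(\xi^2-\nu)Y^2-4,\qquad \bigl(\log(\tilde u/u)\bigr)'=2/Y .
\end{equation}

We claim that $Y^{(i)}=O(|\xi|^{-i-1})$ for $i\le2$. This is clear if $\Im\xi\ge\sqrt M$. Otherwise $|\xi|\asymp\sqrt M$. The classical bound $|u|\le1$ on $\R$ and the maximum principle for the equation give $|u(x)|\le e^{1-\dist(x,I_n)}$. By the equation, the derivatives of $u$ obey the same bound up to polynomial factors in $|x|$ and $M$. Split $u^2$ by a smooth cutoff into a part supported within $\sqrt M/(2C_1)$ of $I_n$, and a part that vanishes within $\sqrt M/(4C_1)$ of $I_n$. The first part has mass at most $1$ and yields the claimed bounds. The second is smaller than any power of $1/M$ in the Sobolev space $H^3(\R)$. The same then holds, uniformly in the half-plane, for its Cauchy transform and two derivatives. This proves the claim.

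Now \eqref{eq:product} gives $(\xi^2-\nu)Y^2=1+O(|\xi|^{-4})$. Since $Y\sim1/\xi$, continuity fixes the sign of the root, and
\[
\bigl(\log(\mathcal K_ne^{\xi^2})\bigr)'=\Psi_n'+O(|\xi|^{-3}).
\]
Integrating along the half-line produces an error $O(1/M)$. At infinity, $e^{\Psi_n-\xi^2}\sim(\nu/4e)^{\nu/2}\xi^{-\nu}$. The multiplicative constant is therefore $\sqrt\pi\,n!\,2^{-n}(4e/\nu)^{\nu/2}=2\pi\chi_n$.
\end{proof}

\subsection{Quadrature near one interval}

\begin{lemma}\label{lem:local}
Fix $C_0\ge1$. Let $I=[z_-,z_+]$ have length in $(0,C_0]$, and let $\Omega=\{z:\dist(z,I)<1/C_0\}$. Let $h$ be analytic in $\Omega$ and real on the real axis, with $\Re h\ge1/C_0$ and $|h|\le C_0$. Put
\[
\phi(z)=\int_{z_+}^z\sqrt{(u-z_-)(u-z_+)}\,h(u)\,du,
\]
and assume that $\frac M\pi\int_I|\phi'|=2n+1$ for an integer $n\ge0$.

There is a constant $C$, depending only on $C_0$, such that the following holds for $M\ge C$. There are nodes $z_1,\dots,z_n\in I$, weights $\gamma_i>0$, and a positively oriented Jordan curve $\Gamma\subset\Omega$ around $I$ such that
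\[
\Bigl|\int_JH\,dz-\sum_{i=1}^n\gamma_iH(z_i)+\ii\chi_n\oint_\Gamma He^{M\phi}dz\Bigr|\le\frac CM\max_\Gamma\bigl|He^{M\phi}\bigr|
\]
for all $H$ analytic in $\Omega$. Here $\dist(\Gamma,I)\ge1/C$, and $J$ is the real interval enclosed by $\Gamma$. If $I=-I$ and $h$ is even, the nodes are symmetric about $0$.
\end{lemma}
\begin{proof}
Translate so that $z_-=-z_+$. Define $\bar h$ by $M\bar hz_+^2=2\nu$. It is a weighted mean of $h$ over $I$, so $1/C_0\le\bar h\le C_0$. For $0\le s\le1$, let $\phi_s$ be the function $\phi$ formed with $(1-s)\bar h+sh$ in place of $h$.

The difference $\phi_1-\phi_0$ has no period around $I$. It has opposite boundary values on the two sides of $I$, and it is $O(|z-z_\pm|^{3/2})$ at the endpoints. Therefore
\[
X_s=-\frac{\phi_1-\phi_0}{\phi_s'}
\]
is analytic in $\Omega$, real on the real axis, and zero at $z_\pm$. By the maximum principle, $|X_s|\le C$ within distance $1/(2C_0)$ of $I$. By Cauchy's estimate, $|X_s'|\le C$ within half that distance. These bounds do not require a lower bound on the length of $I$.

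The flow $\partial_sZ_s=X_s(Z_s)$, $Z_0(z)=z$, preserves $I$. By Gronwall's inequality, $Z=Z_1$ is defined, analytic and uniformly bi-Lipschitz within distance $2\rho$ of $I$, where $\rho>0$ depends only on $C_0$. It has positive derivative on the real axis, and it is odd if $h$ is even. The choice of $X_s$ makes $\phi_s(Z_s)$ independent of $s$. Thus
\[
e^{M\phi(Z(z))}=e^{M\phi_0(z)}=e^{\Psi_n(\xi)},\qquad \xi=z\sqrt{M\bar h/2}.
\]

Let $\Gamma$ be the image under $Z$ of the curve $\dist(z,I)=\rho$. Put $\mathcal H(\xi)=e^{\xi^2}H(Z)\,dZ/d\xi$. Multiply the first expression in \eqref{eq:kernel} by $\mathcal H/(2\pi\ii)$ and integrate over the corresponding curve in the $\xi$-plane. Fubini's theorem applies, since this curve crosses $\R$ transversally. By Cauchy's formula,
\[
\int_JH\,dz-\sum_{i=1}^n\alpha_i\mathcal H(x_i)=\frac1{2\pi\ii}\oint\mathcal H\,\mathcal K_n\,d\xi .
\]
The zeros $x_i$ of $H_n$ lie in $I_n$ and are symmetric, so the sum has the stated form. It remains to insert Lemma~\ref{lem:kernel} on the right.
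\end{proof}

\subsection{Endpoint estimates}

\begin{lemma}\label{lem:edges}
There is $\delta_0\in(0,\frac14)$ such that the following holds for all sufficiently small $t$. Put
\[
m(r)=\log\Bigl(1+\sqrt{\frac r{b-a}}\Bigr),\quad r_1=\delta_0a\qquad\text{if }y_0\in\{a,b\},
\]
and $m(r)=\sqrt r$, $r_1=\delta_0$ if $y_0=c$. Then, for $\Im y\ge0$, $|y-y_0|\le r_1$ and $0<r\le r_1$,
\[
|G(y)-G(y_0)|\asymp m(|y-y_0|),\qquad -\Im G(y_0+\ii r)\asymp m(r).
\]
\end{lemma}
\begin{proof}
We use \eqref{eq:scales} and the estimates that precede it. Near $c$, we have $\zeta^2-1=(p^2-1)(1-c/y)=o(1)$ as $t\to0$. Integration in the variable $\sqrt{\zeta^2-1}$ gives $S(\zeta)-1=\frac{2K}\pi\sqrt{\zeta^2-1}\,(1+o(1))$. Hence $1-G=\sqrt{1-c/y}\,(1+o(1))$ uniformly, and both estimates follow.

At $a$ and at $b$ we use, respectively, the variables
\[
z=\frac{\zeta^2}{k'^2}=\frac by\,\frac{y-a}{b-a},\qquad z=1-\frac{\zeta^2}{k'^2}=\frac ay\,\frac{b-y}{b-a}.
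\]
In both cases $|z|\asymp|y-y_0|/(b-a)$ and $|z|\le2\delta_0/k'^2$. Moreover,
\[
\pm\frac{dS}{dz}=\frac{E-K\zeta^2}{\pi\sqrt{1-\zeta^2}\sqrt{z(1-z)}}
=\frac{E+O\bigl(Kk'^2(1+|z|)\bigr)}{\pi\sqrt{z(1-z)}} .
\]
Integrating along the segment $[0,z]$ gives
\[
\mp\frac{G(y)-G(y_0)}{\kappa-1}=\frac{2E}\pi\arcsin\sqrt z+O\bigl(Kk'^2(|z|^{1/2}+|z|)\bigr).
\]
We have $|\arcsin\sqrt z|\asymp\log(1+|z|^{1/2})$ for all $z$. The same holds for $|\Im\arcsin\sqrt z|$ when $\pi/3\le|\arg z|\le2\pi/3$, and this sector contains the points that correspond to $y=y_0+\ii r$.

The function $x(1+x)/\log(1+x)$ is increasing, and $K\sim\log(1/k')$. So for small $t$ the error term is at most $C\delta_0\log(1+|z|^{1/2})$, with $C$ independent of $\delta_0$. A small $\delta_0$ makes the main term dominant in both estimates. The sign in the second estimate follows from Lemma~\ref{lem:measure}~i).
\end{proof}

\section{Consequences for the VP system}\label{app:vp}

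Take $\kappa=2$. As in \cite[Appendix~B.2]{dai}, let $u_n(x)$ and $\widehat u_n(x)$ be the Hermite coefficients of a Galerkin approximation and of the exact solution at a fixed time. Put $W=(u_n-\widehat u_n)_{0\le n\le N}$, and assume a bound
\[
\Bigl\|\sum_{n=0}^N(u_n-\widehat u_n)\psi_n\Bigr\|_{L^2(dv\,dx)}^2=\int W^\top A^NW\,dx\le\eta^2 .
\]
Let $\Pi_j$ be the orthogonal projection onto the span of orthonormal eigenvectors for $\lambda_{N,0},\dots,\lambda_{N,j}$. Then
\[
\|\Pi_jW\|_{L^2(dx)}\le\lambda_{N,j}^{-1/2}\,\eta .
\]
By the min--max principle, no orthogonal projection of rank $j+1$ admits a smaller constant valid for all $W$.

Section~\ref{sec:decay} evaluates this constant. If $j\sim\alpha\sqrt N$ with $\alpha>0$ fixed, it tends to $e^{\pi^2\alpha^2/16}$, by \eqref{eq:gauss}. If $j\sim\alpha N$ with $0<\alpha\le1$, it is $e^{N\Phi(\alpha)/2+o(N)}$. For the full vector of coefficients, it is asymptotic to $\bigl(27/(8\sqrt{3\pi})\bigr)^{1/2}N^{-1/4}3^{N/2}$. Thus an $L^2$ bound alone controls of the order of $\sqrt N$ orthonormal combinations of the coefficients with a bounded loss, and no more.

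\end{document}
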